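# Identifiability of Phylogenetic Birth-and-Death Models with Bounded Rate Variation across Gene Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a phylogenetic birth-and-death model, gene families evolve by gain, loss and duplication, and only their sizes at the leaves are observed. We let every edge have its own duplication and loss rates, which every family multiplies by two factors of unknown joint distribution. Gain rates may depend jointly on family and edge. We assume that the factors are bounded away from zero and infinity, that the gain rates are bounded, and that the root distribution satisfies a geometric tail condition met by the negative binomial. We prove that on a binary tree with at least 17 leaves, the distribution of family sizes determines the unrooted tree. Given the root edge, it also determines the duplication and loss rates on all other edges, up to two scaling constants. No genericity, stationarity or molecular clock is needed. Without duplications, and with a Poisson root, four leaves suffice and all rates may vary freely within a compact range. The tree ceases to be identifiable if the counts are capped or the gain rates are unbounded. Ancestral family sizes are not identifiable in this generality.

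The likelihood theory of these models is due to Csűrös and Miklós [5]; see also [4]. In applications, each rate is the product of a lineage-specific and a family-specific factor [6]. The closest identifiability results concern sequence length under insertions and deletions, which is a birth-and-death process with one common set of rates [14, 15].

Rate variation is better understood for characters with finitely many states. There, an unknown rate distribution can make all trees produce the same data [13]. Identifiability is known for a reversible model with gamma rates [2], and for generic mixtures whose number of classes is limited by the number of leaves [11, 7]. Mossel and Roch [9] treat a single nonparametric scaling factor, for trees larger than a threshold that depends on the edge lengths and the rate distribution. For gene counts we obtain an absolute threshold, with two nonparametric factors and a different process on every edge.

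## 1 Introduction

Let $T$ be a rooted binary tree with root $\rho$ and leaves $1,\dots,n$. An edge is named after its lower endpoint $c$, and $L_c$ is the set of leaves below $c$. We write $ij|kl$ if the path from $i$ to $j$ is disjoint from the path from $k$ to $l$. Edge $c$ has *lineage-specific rates* $\lambda_c,\mu_c>0$, which absorb its length.

A gene family first draws its own parameters. These are two *rate factors* $\omega=(\alpha,\beta)$, a gain rate $\kappa_c\ge0$ for every edge, and a probability generating function $\Gamma$ for its size $\xi(\rho)$ at the root. It then evolves for unit time along each edge $c$. Size $m$ increases by one at rate $\kappa_c+m\alpha\lambda_c$ and decreases by one at rate $m\beta\mu_c$. The two edges below a node $u$ start from $\xi(u)$ and evolve independently. The *profile* of the family is $\xi=(\xi(1),\dots,\xi(n))$.

A *model* consists of $T$, the lineage-specific rates, and a joint distribution of the family parameters. That distribution is arbitrary, subject to three conditions.

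* **(A1)** The support $K$ of $\omega$ is a compact subset of $(0,\infty)^2$.
* **(A2)** The gain rates are bounded by a constant.
* **(A3)** The radius of convergence of $\Gamma$ is $R(\omega)$, where $R\colon\Omega\to(1,\infty)$ is analytic on an open set $K\subset\Omega\subseteq(0,\infty)^2$, and $\partial_\beta R\ge0$. For every $0<r<1$, the value $\Gamma(rR(\omega))$ is bounded by a constant.

Condition (A3) holds for the negative binomial root distribution of [4], where $\Gamma(z)=\bigl(\frac{1-q}{1-qz}\bigr)^{\theta}$. Here $\theta>0$ may be any bounded random variable, and $q<1$ may be constant or proportional to $\alpha/\beta$. A family-specific factor on edge lengths is absorbed into $\alpha$, $\beta$ and $\kappa_c$.

Data sets omit absent families, and often rare ones. We therefore fix a set $\mathcal O$ of profiles that contains all but finitely many of the profiles without a zero entry. The *observed distribution* is the distribution of $\xi$ given $\xi\in\mathcal O$.

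The problem is to decide whether the observed distribution determines the tree and the lineage-specific rates. Theorem 8 gives the answer. Its proof examines the boundary of the region where the generating function of the profile converges. Without rate variation, the curvature of this boundary is a tree metric on $T$. Rate variation adds a term of rank one, and we show that this term cannot imitate a change of tree.

## 2 The critical surface

Fix the parameters of a family, and put
$$a_c=e^{\alpha\lambda_c-\beta\mu_c},\qquad b_c=\alpha\lambda_c\int_0^1a_c^{\,t}\,dt,\qquad \theta_c=\frac{\kappa_c}{\alpha\lambda_c}.$$
By the classical transition formulas [5, Table 1], the descendants of one copy along edge $c$ have generating function
$$f_c(z)=1+\frac{a_c(z-1)}{1-b_c(z-1)}.\tag{1}$$
The copies at $c$ that originate from gains on this edge have generating function $(1-b_c(z-1))^{-\theta_c}$. We set $f_c(z)=\infty$ when $b_c(z-1)\ge1$. The composition of two maps of the form (1), with outer parameters $(a_1,b_1)$ and inner parameters $(a_2,b_2)$, has the same form, with
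$$a=a_1a_2,\qquad b=b_2+a_2b_1.\tag{2}$$

For $h\in\mathbb R^n$, define recursively
$$s_i=h_i\ \text{ at a leaf},\qquad Y_c=\log f_c(e^{s_c}),\qquad s_u=\sum_{c\text{ child of }u}Y_c,$$
and let $\Theta(h,\omega)=s_\rho-\log R(\omega)$. This function does not involve the gain rates, and it is analytic where it is finite. The *critical surface* of the model is
$$\mathcal E=\Bigl\{h\in(0,\infty)^n:\ \max_{\omega\in K}\Theta(h,\omega)=0\Bigr\}.$$

**Lemma 1.** *The observed distribution determines $\mathcal E$. For small positive $h_1,\dots,h_{n-1}$, the surface $\mathcal E$ is the graph of a concave function. Moreover, $\partial_\beta\Theta<0$ wherever $h$ is positive and $\Theta$ is finite.*

Write $\partial_i=\partial/\partial h_i$. At a point where $\Theta=0$, let $\nu_i=\partial_i\Theta/\sum_j\partial_j\Theta$. We describe a displacement $dh$ by the coordinates $J_i=\nu_i\,dh_i$. It is tangent to the surface $\Theta(\cdot,\omega)=0$ exactly when $\sum_iJ_i=0$. Let $e_i$ be the unit vectors in these coordinates, and let $J(L)=\sum_{i\in L}J_i$.

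Deleting an inner node $u\ne\rho$ divides the leaves into three *branches*. Two of them have the form $L_c$ for a child $c$ of $u$, and these are called *descending*.

**Lemma 2.** *Consider a point $(h,\omega)$ where $\Theta=0$.*

*(a) There are numbers $\ell_c>0$ such that, for fixed $\omega$ and all tangent vectors $J,\tilde J$,*
$$\sum_i\tilde J_i\,d\log\nu_i(J)=D(J,\tilde J):=\sum_c\ell_c\,J(L_c)\,\tilde J(L_c).\tag{3}$$

*(b) Let $B_1,B_2,B_3$ be the branches at $u$. Locally, the equation $\Theta=0$ is equivalent to $Y_{B_1}+Y_{B_2}+Y_{B_3}=0$. Here $Y_B$ is an analytic function of $\omega$ and $h_B=(h_i)_{i\in B}$, and $Y_B=Y_c$ for a descending branch $B=L_c$. For $i\in B$, put $\psi_i=\log\partial_iY_B$. If $i,j,k$ lie in three different branches, then on $\{\Theta=0\}$,*
$$\log(\nu_i/\nu_j)=\psi_i-\psi_j,\qquad \partial_i\psi_i=\nu_i\,D(e_i-e_j,\,e_i-e_k).\tag{4}$$

With edge lengths $\ell_c$, the value $D(e_i-e_j,e_i-e_j)$ is the distance between $i$ and $j$ in $T$. The value $D(e_i-e_j,e_i-e_k)$ in (4) is the distance from $i$ to $u$. Also,
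$$D(e_i-e_j,\,e_k-e_l)=0\quad\text{if }ij|kl.\tag{5}$$
The use of the curvature of a singular surface is standard in multivariate analytic combinatorics [10]. What matters here is the form (3).

## 3 Tangent rate factors

Consider two models with the same critical surface. Primes refer to the second model. Since $K$ can be any compact set, $\mathcal E$ need not be smooth, and we work on a subset $Z$ of positive measure in a smooth hypersurface. Whenever we pass to such a subset, we discard the points that are not its density points. An identity between $C^1$ functions that holds on $Z$ can then be differentiated at every point of $Z$.

Put
$$\sigma=-\frac{\partial_\alpha\Theta}{\partial_\beta\Theta},\qquad \partial_\tau=\partial_\alpha+\sigma\partial_\beta,\qquad \chi_i=\partial_\tau\psi_i .$$
We regard $\chi_i$ as an analytic function of the independent variables $(h_B,\omega,\sigma)$. Like $\psi_i$, it depends on the choice of a branch $B\ni i$.

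A linear form on tangent vectors is written $x(J)=\sum_ix_iJ_i$. Its coefficients are defined up to a common additive constant. We say that $x$ is *constant off $B$* if the $x_i$ with $i\notin B$ are all equal. Equivalently, $x$ vanishes on every tangent vector that is zero on $B$.

**Lemma 3.** *There are a $C^2$ hypersurface $M$, a set $Z\subseteq M\cap\mathcal E$ of positive measure, and a $C^1$ map $\omega\colon M\to\Omega$ for which the following hold at every $h\in Z$.*

*(a) The surface $\Theta(\cdot,\omega(h))=0$ passes through $h$ and is tangent to $M$ there.*

*(b) With $x=d\alpha$, we have $d\omega=(1,\sigma)\,x$.*

*(c) The form $\mathrm{II}(J,\tilde J)=\sum_i\tilde J_i\,d\log\nu_i(J)$, with the derivative taken along $M$, equals $D+\eta\,x\otimes x$ for some real $\eta$.*

*(d) If $x\ne0$, then $d\sigma$ vanishes on $\ker x$, and $\chi_i-\chi_j=\eta(x_i-x_j)$ for leaves in different branches at a node.*

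*The same $M$ and $Z$ serve for the second model, with a map $\omega'$. If $K$ is finite, then $\omega$ can be chosen constant, and likewise for $K'$ and $\omega'$.*

The normal $\nu$ and the form $\mathrm{II}$ depend only on $M$. Consequently,
$$\Delta:=D-D'=\eta'\,x'\otimes x'-\eta\,x\otimes x\qquad\text{on }Z.\tag{6}$$
Equation (6) alone does not force the trees to agree, because each edge contributes a term of rank one to (3). We need to know that a change of rate factors is felt throughout the tree. The next three lemmas establish this.

**Lemma 4.** *Let $B$ be a proper subset of the leaves, let $g$ be a $C^1$ map on $M$, and let $\Psi$ be analytic, with $\Psi(h_B,g(h))=0$ on $Z$. Suppose that at every point of $Z$, the differential $dg$ vanishes on the kernel of a linear form that is either zero or not constant off $B$. Then for every $h\in Z$, the function $\Psi(\cdot,g(h))$ vanishes identically near $h_B$.*

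**Lemma 5.** *Let $B$ be a descending branch and $i\in B$. At almost every point of $Z$ where $x\ne0$, the function $\partial_i\chi_i(\cdot,\omega,\sigma)$ does not vanish identically near $h_B$. At almost every point where $x$ is not constant off $B$, its value at $h_B$ is nonzero.*

**Lemma 6.** *Let $n\ge5$. At almost every point of $Z$ where $x\ne0$:*

*(a) no three of the coefficients $x_i$ are equal;*

*(b) if $ij|kl$ in $T$, then $x_i\ne x_j$.*

## 4 Identifiability

The threshold of 17 leaves comes from a combinatorial lemma. Part (a) is known [3].

**Lemma 7.** *Let $T$ and $T'$ be binary trees on the same leaves.*

*(a) Any six leaves include four for which $ij|kl$ holds in both trees.*

*(b) If $n\ge17$, then there are leaves $k,l$ and a set $A$ of six other leaves such that $ij|kl$ holds in both trees for all distinct $i,j\in A$.*

**Theorem 8.** *Suppose that two models on $n\ge17$ leaves satisfy (A1)–(A3) and have the same observed distribution.*

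1. *The trees $T$ and $T'$ are equal as unrooted trees.*
2. *There are constants $r_\lambda,r_\mu>0$ with the following property. Let $c$ and $c'$ be nodes of $T$ and $T'$ with the same leaves below them, neither being the root or a child of the root. Then $\lambda_c=r_\lambda\lambda'_{c'}$ and $\mu_c=r_\mu\mu'_{c'}$.*

*If one of $K,K'$ is finite, then $n\ge6$ suffices. If both are finite, of any size, then $n\ge4$ suffices.*

The two constants cannot be removed, since they can be transferred to $\alpha$ and $\beta$. Nor can the root be located in general, since the class includes stationary reversible models.

The proof uses only the equality of the critical surfaces. This gives two extensions.

First, the duplication and loss rates of a family may be multiplied on every edge by further random variables. Suppose that these are independent of each other and of the other parameters, and have compact supports in $(0,\infty)$. For $z>1$, the value $f_c(z)$ increases with duplication and decreases with loss. The critical surface is therefore that of the model with the largest duplication multipliers and the smallest loss multipliers, and the tree remains identifiable.

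Second, a fixed Poisson root distribution violates (A3), but the distribution at any other node satisfies it. Its radius of convergence is $1+1/b$, where $b$ is obtained from (2) along the path from the root. So if only finitely many profiles are unobserved, Theorem 8 applies to every given proper clade with at least 17 leaves. In other words, a Poisson root can be handled with an outgroup.

Theorem 8 requires duplications. When there are none, the factorization of the rates can be dropped altogether.

**Theorem 9.** *Let $n\ge4$, let all duplication rates be zero, and let the root distribution of each family be Poisson. Suppose that each family draws its root mean $m_\rho>0$, its loss rates $\mu_c>0$ and its gain rates $\kappa_c\ge0$ from an arbitrary joint distribution supported on a compact subset of this range. If only finitely many profiles are unobserved, then the observed distribution determines the unrooted tree.*

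## 5 Mathematical proofs

**Proof of Lemma 1.** By induction from the leaves, $s_u$ is the logarithmic moment generating function of the leaf counts descending from one copy at $u$. In particular, $\Theta$ is convex in $h$. Root copies and gained copies have independent progenies. Given the parameters of the family, we therefore have
$$\mathbb E\,e^{h\cdot\xi}=\Gamma(e^{s_\rho})\prod_c\bigl(1-b_c(e^{s_c}-1)\bigr)^{-\theta_c}\tag{7}$$
when $s_\rho<\infty$. When $s_\rho=\infty$ the expectation is infinite, because $\xi(\rho)>0$ with positive probability.

On $[0,\infty)^n$, the function $\bar\Theta=\max_{\omega\in K}\Theta$ is convex and continuous, with values in $(-\infty,\infty]$. It is negative at $0$ and strictly increasing in each coordinate while it is finite. It is infinite once any coordinate is large. This proves the statement about the graph.

Let $F(h)$ be the unconditional expectation of $e^{h\cdot\xi}$. If $\bar\Theta(h)<0$, then (7) is bounded by (A1)–(A3), so $F(h)<\infty$. If $\bar\Theta(h)>0$, then (7) is infinite for all $\omega$ in a nonempty relatively open subset of $K$, so $F(h)=\infty$.

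Let $F_{\mathcal O}$ be the part of the series $F$ contributed by $\mathcal O$. The observed distribution determines it up to a positive factor. Let $h^{(i)}$ denote $h$ with its $i$th coordinate replaced by $0$. The omitted profiles contribute at most $\sum_iF(h^{(i)})$ plus finitely many terms. For $h\in\mathcal E$ and $t$ slightly larger than $1$, we have $\bar\Theta(th^{(i)})<0<\bar\Theta(th)$. Thus $F_{\mathcal O}(th)=\infty$ for these $t$, and by monotonicity for all $t>1$. Hence $\mathcal E$ is the boundary of $\{F_{\mathcal O}<\infty\}$ in the open orthant.

Finally, $a_c$ and $b_c$ have negative derivatives in $\beta$. For $z>1$, the function (1) has positive derivatives in $a_c$, $b_c$ and $z$. Together with $\partial_\beta R\ge0$, this gives $\partial_\beta\Theta<0$. ∎

**Proof of Lemma 2.** The function $\varphi_c(s)=\log f_c(e^s)$ is the cumulant generating function of a nonconstant, nonnegative random variable. Its derivatives $\dot\varphi_c$ and $\ddot\varphi_c$ are therefore positive. Let $v_c=\partial s_\rho/\partial s_c$, which is the product of the $\dot\varphi_u(s_u)$ over the edges between $c$ and the root. Let $V=\sum_iv_i$, so that $\nu_i=v_i/V$. Then
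$$ds_c=\sum_{i\in L_c}\frac{v_i}{v_c}\,dh_i=\frac V{v_c}J(L_c),\qquad d\log v_i=\sum_{c:\,i\in L_c}\frac{\ddot\varphi_c}{\dot\varphi_c}\,ds_c .$$
Since $\sum_i\tilde J_i=0$, Equation (3) follows with $\ell_c=V\ddot\varphi_c/(v_c\dot\varphi_c)$.

For (b), observe that $\Theta$ depends on the leaves below $u$ only through $s_u$, and that its derivatives in $s_u$ and in the other $h_i$ are positive. By the implicit function theorem, $\Theta=0$ is locally equivalent to $s_u+Y_B=0$, where $B$ is the branch that does not descend and $\partial_iY_B>0$ for $i\in B$. The gradients of the two equations are proportional, which is the first identity in (4). Differentiating it along $e_i-e_k$, with $\omega$ fixed, and using (3) gives the second. ∎

**Proof of Lemma 3.** A concave function is differentiable almost everywhere, and it agrees with a $C^2$ function outside a set of arbitrarily small measure [1]. Apply this to the function of Lemma 1. Let $M$ be the graph of the $C^2$ function, and let $Z$ consist of the density points of $M\cap\mathcal E$ at which $\mathcal E$ is differentiable. The two graphs are tangent on $Z$.

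Let $h\in Z$, and let $\omega\in K$ attain the maximum defining $\mathcal E$. Then $\Theta(\cdot,\omega)\le0$ on $\mathcal E$, with equality at $h$. Hence $\nu(h,\omega)=N(h)$, where $N$ is the normal of $M$ scaled to have coordinate sum $1$. If $K$ is finite, one value of $\omega$ serves on a set of positive measure, and (a) follows.

In general, we have shown that $(h,N(h))$ lies in the image of the analytic map $(h,\omega)\mapsto(h,\nu(h,\omega))$, defined on the manifold $\{\Theta=0\}$. The image of any analytic map is a countable union of images of submanifolds that the map embeds. To see this, use induction on the dimension of a connected chart of the domain. On the open set of maximal rank, the claim follows from the constant rank theorem. The remaining points are zeros of a nonzero analytic function. They are covered by countably many analytic hypersurfaces, on each of which some partial derivative of that function vanishes and has nonzero gradient. The induction hypothesis applies to these.

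One of these countably many images contains $(h,N(h))$ for a set of $h$ of positive measure. The inverse of the embedding extends locally to a smooth map on an open subset of $\mathbb R^{2n}$. Composing it with the $C^1$ map $h\mapsto(h,N(h))$ defines $\omega(h)$ near a density point. After shrinking $M$ and $Z$, we obtain (a). We do not need $\omega(h)$ to lie in $K$. Repeat the construction for the second model, and shrink $M$ so that all functions $Y_B$ of both models are defined on it.

Differentiate $\Theta(h,\omega(h))=0$ along $M$. The terms in $dh$ cancel by tangency, leaving $\partial_\alpha\Theta\,d\alpha+\partial_\beta\Theta\,d\beta=0$. This is (b).

Let $X$ be the linear form with coefficients $X_i=\partial_\tau\log\partial_i\Theta$. By the chain rule and (3),
$$\mathrm{II}(J,\tilde J)=D(J,\tilde J)+x(J)\,X(\tilde J).$$
The form $\mathrm{II}$ is a multiple of the second fundamental form of the $C^2$ hypersurface $M$, so it is symmetric. So is $D$. Therefore $X=\eta x$ for some $\eta$ whenever $x\ne0$. This proves (c), where we take $\eta=0$ if $x=0$.

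Suppose that $x\neq0$. Differentiating $\partial_\alpha\Theta+\sigma\partial_\beta\Theta=0$ along $J\in\ker x$ gives $V\,X(J)+\partial_\beta\Theta\,d\sigma(J)=0$, and so $d\sigma(J)=0$. The direction $\partial_\tau$ is tangent to $\{\Theta=0\}$, so we may apply it to the first identity in (4). The result is $\chi_i-\chi_j=X_i-X_j=\eta(x_i-x_j)$. ∎

**Proof of Lemma 4.** By the assumption on the linear form, any values $(J_i)_{i\in B}$ extend to a tangent vector in its kernel. Differentiating along such vectors shows that $\partial_i\Psi(h_B,g(h))=0$ on $Z$ for every $i\in B$. The same argument applies to $\partial_i\Psi$. By induction, all derivatives of $\Psi$ with respect to $h_B$ vanish at $(h_B,g(h))$, and $\Psi$ is analytic. ∎

**Proof of Lemma 5.** Let $B=L_c$. Suppose that $x\ne0$ and that the function vanishes identically, on a subset of positive measure. Call this subset $Z$. By analytic continuation within the convex open set $\{Y_c<\infty\}$, the function also vanishes when $h_i$ is small and $h_j=0$ for all other $j\in B$.

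At such points, $e^{Y_c}$ is the composition of the maps (1) along the path from $i$ up to and including edge $c$, evaluated at $z=e^{h_i}$. Let $a(\omega),b(\omega)$ be the parameters of this composition. Then
$$\psi_i=\log\frac{az}{Q(z)},\qquad Q(z)=\bigl(1-(b-a)(z-1)\bigr)\bigl(1-b(z-1)\bigr).\tag{8}$$
Our supposition says that $\partial_\tau\log Q(z)$ does not depend on $z$. Since $Q(1)=1$, it follows that $\partial_\tau Q=0$. The numbers $b-a$ and $b$ are distinct, so $\partial_\tau a=\partial_\tau b=0$ on $Z$.

Now $\log a=\alpha\sum\lambda_u-\beta\sum\mu_u$, with sums over the path. Thus $\sigma$ equals the constant $\sigma_0=\sum\lambda_u/\sum\mu_u$ on $Z$. Let $\partial_0=\partial_\alpha+\sigma_0\partial_\beta$. We have $\partial_0b=0$ at $\omega(h)$ for all $h\in Z$, and $d\omega=(1,\sigma_0)x$ with $x\ne0$. Repeated differentiation along $M$ gives $\partial_0^{\,m}b=0$ at $\omega(h)$ for every $m\ge1$.

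By (2), $b$ is an entire function of $(\alpha,\beta)$. It is therefore constant on the whole line through $\omega(h)$ with direction $(1,\sigma_0)$. But $b$ is positive at $\omega(h)$ and zero where the line meets $\alpha=0$. This contradiction proves the first claim.

The second claim follows from the first by Lemma 4, applied with $g=(\omega,\sigma)$ and the form $x$. Its hypothesis holds by Lemma 3(b) and (d). ∎

**Proof of Lemma 6.** In each part, we suppose that the stated equalities and $x\ne0$ hold on a subset of positive measure, and restrict $Z$ to it.

(a) Suppose that $x_i=x_j=x_k$. Let $B_1\ni i$, $B_2\ni j$ and $B_3\ni k$ be the branches at the median of the three leaves, labeled so that $B_1$ and $B_2$ descend. By Lemma 3(d), $\chi_i=\chi_j$ on $Z$. The vectors $e_i-e_k$ and $e_j-e_k$ lie in $\ker x$, so $d\omega$ and $d\sigma$ vanish on them. Differentiating along them gives $\partial_i\chi_i=\partial_j\chi_j=0$. By Lemma 5, $x$ is constant off $B_1$ and constant off $B_2$ almost everywhere. The two complements overlap and cover all leaves. Hence $x=0$, a contradiction.

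(b) Suppose that $x_i=x_j$. Consider an inner node other than the root on the path from $i$ to $j$, with branches $B_1\ni i$, $B_2\ni j$ and $B_3$. We claim that $x$ is constant on $B_3$ almost everywhere. At least one of $B_1,B_2$ descends, say $B_1$. If the claim fails, then Lemma 4 shows that $\chi_i-\chi_j$ vanishes identically in $h_{B_1\cup B_2}$. Then $\partial_i\chi_i$ vanishes identically, contrary to Lemma 5.

Now let $ij|kl$. The leaves $k,l$ lie in one branch attached to the path from $i$ to $j$, and $x$ is constant on that branch. In particular $x_k=x_l$. By the claim again, $x$ is constant on the branch attached to the path from $k$ to $l$ that contains $i$ and $j$. These two branches cover all leaves. As $n\ge5$, one of them has at least three leaves, which contradicts (a). ∎

**Proof of Lemma 7.** (a) Restrict both trees to the six leaves and remove the roots. If a cherry (a pair of leaves with a common neighbor) of $T$ is disjoint from a cherry of $T'$, their four leaves suffice. Otherwise each tree has exactly two cherries. After relabeling, $T$ is the caterpillar with order $\{1,2\},5,6,\{3,4\}$. The order in $T'$ is $\{1,3\},5,6,\{2,4\}$ or $\{1,3\},6,5,\{2,4\}$. The trees share $15|46$ in the first case and $25|36$ in the second.

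(b) Let $L_c$ be a minimal clade of $T$ with at least four leaves. It has at most six. Choose four of them, and an edge of $T'$ that separates these into two pairs. At least eleven leaves lie outside $L_c$, so six of them lie on one side of this edge. Take these six as $A$, and let $k,l$ be the pair on the other side. ∎

**Proof of Theorem 8.** By Lemma 1, the models have the same critical surface. Take $Z$ from Lemma 3, and discard the exceptional sets of Lemmas 5 and 6 for both models. If $K$ and $K'$ are both finite, then $x=x'=0$ and $\Delta=0$, and we go directly to Step 3. Otherwise $n\ge6$.

*Step 1. If $\Delta$ is a multiple of $x\otimes x$ or of $x'\otimes x'$ at a point of $Z$, then $\Delta=0$ there.*

Let $\Delta=t\,x\otimes x$ with $x\neq0$, and take a common quartet $ij|kl$ from Lemma 7(a). By (5), $t(x_i-x_j)(x_k-x_l)=0$. Lemma 6(b) gives $t=0$. The argument for $x'$ is the same.

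*Step 2. The forms $x$ and $x'$ are linearly dependent almost everywhere on $Z$.*

This is immediate if one support is finite. So let $n\ge17$, and suppose that the forms are independent on a subset of positive measure. We first find a common quartet such that $\Delta$ vanishes on all pairs of tangent vectors supported by its four leaves. If $\eta\eta'=0$, then $\Delta=0$ by (6) and Step 1, and any common quartet will do.

If $\eta\eta'\ne0$, equip the plane with the nondegenerate form $\langle(p,p'),(q,q')\rangle=\eta'p'q'-\eta pq$, and put $P_i=(x_i,x'_i)$. Equation (6) becomes
$$\Delta(e_i-e_j,\,e_k-e_l)=\langle P_i-P_j,\;P_k-P_l\rangle .$$
Take $k,l$ and $A$ from Lemma 7(b). By Lemma 6(b), $P_k\ne P_l$. By (5), all differences $P_i-P_j$ with $i,j\in A$ are orthogonal to $P_k-P_l$. The six points $P_i$, $i\in A$, therefore lie on a line. By Lemma 7(a), $A$ contains a common quartet, which we label $12|34$. The vectors $P_1-P_2$ and $P_3-P_4$ are nonzero, parallel and orthogonal. Thus the form vanishes on the direction of the line, and this quartet has the required property.

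Restrict $Z$ so that the same quartet $12|34$ serves at every point. For $i\le4$, let $B_i$ be the branch containing $i$ at the node of $T$ where $i$ joins the subtree spanned by the other three. Define $B_i'$ in $T'$ in the same way. The four sets $B_i$ are pairwise disjoint, and so are the four sets $B'_i$. At most one $B_i$ fails to descend, so we may assume that $B_1,B_2,B_3$ descend.

Since $D=D'$ on the quartet, (4) gives
$$\partial_i\psi_i(h_{B_i},\omega)=\partial_i\psi_i'(h_{B'_i},\omega')\qquad\text{on }Z.$$
Differentiate along the tangent vectors that are zero on $B_i\cup B_i'$. We find that the form
$$w_i=(\partial_i\chi_i)\,x-(\partial_i\chi'_i)\,x'$$
is constant off $B_i\cup B_i'$. At least three leaves lie outside $B_i$, so $x$ is not constant off $B_i$, by Lemma 6(a). Lemma 5 and the independence of $x,x'$ show that $w_1,w_2,w_3$ are nonzero.

Normalize the coefficients by $x_4=x_4'=0$. For $i\le3$, the vector $w_i$ is then supported in $B_i\cup B_i'$. It lies in the plane spanned by the vectors $x$ and $x'$.

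Both $w_1$ and $w_2$ vanish at leaf $3$. If they were independent, they would span the plane, giving $x_3=0=x_4$, contrary to Lemma 6(b). So they are parallel, and consequently $w_1$ vanishes at leaves $1$ and $2$. So does $w_3$. If $w_1$ and $w_3$ were independent, we would get $x_1=x_2=0$, again a contradiction.

Hence the three vectors are parallel, and some leaf belongs to all three sets $B_i\cup B_i'$. This is impossible, because a leaf lies in at most one $B_i$ and at most one $B_i'$.

*Step 3. The tree.*

By (6) and Steps 1 and 2, we have $D=D'$ on $Z$ after discarding a null set. The two trees, with positive edge lengths, therefore induce the same distances between leaves. Such distances determine the unrooted tree [12]. This proves the first assertion.

*Step 4. The rates.*

Let $c,c'$ be as in the second assertion, let $B=L_c$, and let $i\in B$. The set $B$ is a descending branch in both trees, at the same node of the unrooted tree. By (4),
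$$\partial_i\psi_i(h_B,\omega)=\partial_i\psi_i'(h_B,\omega')\qquad\text{on }Z.$$
Since $x$ and $x'$ are dependent, both $d\omega$ and $d\omega'$ vanish on the kernel of one of them. If that form is nonzero, it is not constant off $B$. This follows from Lemma 6(a) when at least three leaves lie outside $B$, and from Lemma 6(b) when exactly two do. Lemma 4, with $g=(\omega,\omega')$, shows that the displayed equation holds identically in $h_B$.

Fix one point of $Z$, and with it $\omega$ and $\omega'$. Continue the identity analytically to $h_j=0$ for $j\in B\setminus\{i\}$. By (8), the polynomials $Q$ of the two models have the same logarithmic derivative, and both equal $1$ at $z=1$. So they coincide. As $b-a<b$, the parameters $(a,b)$ coincide too.

Thus the composition of the maps (1) from leaf $i$ through edge $c$ is the same in both models. If $c$ is not a leaf, this also holds for the child of $c$ on the path to $i$. Cancelling gives $f_c=f'_{c'}$. The pair $(a_c,b_c)$ determines $\alpha\lambda_c$ and $\beta\mu_c$, so
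$$\alpha\lambda_c=\alpha'\lambda'_{c'},\qquad \beta\mu_c=\beta'\mu'_{c'}.$$
Take $r_\lambda=\alpha'/\alpha$ and $r_\mu=\beta'/\beta$. ∎

**Proof of Theorem 9.** Fix the parameters of a family. Let $a_c=e^{-\mu_c}<1$, and let $m_u$ be the mean size at node $u$. Then $m_c\ge a_cm_u$ for a child $c$ of $u$. For a nonempty leaf set $S$ with last common ancestor $u$, let $C_S$ be $m_u$ times the product of the $a_c$ over the subtree connecting $u$ to $S$. The numbers of root copies and gained copies are Poisson, so
$$\mathbb E\prod_i(1+y_i)^{\xi(i)}=\exp\Bigl(\sum_{S\ne\emptyset}C_S\prod_{i\in S}y_i\Bigr)\qquad(y\in\mathbb R^n).$$

Choose four leaves, and set $y_i=y_j=t$, $y_k=-s$, $y_l=r\ge0$, and all other variables to zero. Let $G$ be the average of the above expression over families. By compactness,
$$\lim_{t\to\infty}t^{-2}\log G=\max\bigl(C_{ij}+rC_{ijl}-s(C_{ijk}+rC_{ijkl})\bigr),$$
where the maximum is over the support. The limit is positive exactly when
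$$s<s^*(r):=\max\frac{C_{ij}+rC_{ijl}}{C_{ijk}+rC_{ijkl}}.$$
Omitting finitely many profiles subtracts a polynomial from $G$ and rescales it. The observed distribution therefore determines the function $s^*$.

Suppose that $ik|jl$ or $il|jk$. At least one of $k,l$ descends from the last common ancestor of $i,j$. Adding this leaf to $\{i,j\}$ multiplies $C_S$ by the same factor whether or not the other is present. Hence $C_{ij}C_{ijkl}=C_{ijk}C_{ijl}$, and $s^*$ is constant.

Suppose that $ij|kl$. After exchanging the two pairs if necessary, the last common ancestor $u$ of $k,l$ is an ancestor of neither $i$ nor $j$. Then $C_{ijkl}/C_{ijk}$ is the product of the $a_c$ from $u$ to $l$. Using $m_c\ge a_cm_{\text{parent of }c}$, we see that $C_{ijl}/C_{ij}$ is at most $a_u$ times this product. Every ratio in the definition of $s^*$ is therefore strictly decreasing in $r$, and so is their maximum.

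Thus $ij|kl$ holds exactly when $s^*$ is nonconstant for one of the two orders of the pairs. The quartets determine the unrooted tree [12]. ∎

## 6 Estimating the tree by maximum likelihood

Theorem 8 allows the rate distribution to be left unspecified during estimation, in the manner of Kiefer and Wolfowitz [8]. Fix $n\ge17$ and $C>2$. Consider all models in which:

* $\lambda_c,\mu_c,\alpha,\beta\in[1/C,C]$ and $\kappa_c\in[0,C]$;
* the root distribution is negative binomial, with $\theta\in[1/C,C]$ and a common $q\in[1/C,1-1/C]$.

**Corollary 10.** *Let independent profiles be drawn from the observed distribution of such a model. Maximize their likelihood, conditioned on $\mathcal O$, over the whole class, including the distribution of the family parameters. Almost surely, every maximizer has the correct unrooted tree once the sample is large enough.*

*Proof.* For each tree, the parameter space is compact, with the weak topology on distributions. The probability of each profile is continuous on it, and $\mathcal O$ has positive probability. By Scheffé's lemma, the observed distributions belonging to one unrooted tree form a compact set in total variation. By Theorem 8, these finitely many sets are disjoint, so they lie at positive distances from each other.

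Let $P$ be the true observed distribution, $P_m$ the empirical distribution of $m$ profiles, and $\hat P_m$ a maximizer. Write $H$ for entropy. Since $P$ has finite mean, $H(P)<\infty$. By maximality,
$$\mathrm{KL}(P_m\|\hat P_m)\le\mathrm{KL}(P_m\|P)=-\sum P_m\log P-H(P_m).$$
The first term on the right tends almost surely to $H(P)$, and $\liminf H(P_m)\ge H(P)$ by Fatou's lemma. So both divergences tend to zero. Pinsker's inequality gives $\hat P_m\to P$ in total variation. ∎

The argument gives no rate of convergence.

## 7 Capped counts, unbounded gains and ancestral sizes

A common simplification is to record only presence and absence, or to cap the counts. The algorithm of [5] makes a cap unnecessary for computation. In the present class of models, a cap also destroys identifiability.

**Theorem 11.** *Let $T,T'$ be rooted binary trees on the same $n\ge4$ leaves.*

1. *For every integer $m\ge1$, there are models on $T$ and $T'$ satisfying (A1)–(A3) under which the capped profile $(\min\{\xi(i),m\})_i$ has the same distribution.*
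2. *There are models on $T$ and $T'$ satisfying (A1) and (A3), with unbounded gain rates, under which the full profile has the same distribution.*
3. *Let $u$ be the parent of two leaves of $T$. For any lineage-specific rates, there are two models on $T$ satisfying (A1)–(A3) that have the same profile distribution but differ in both $\mathbb E\,\xi(u)$ and $\mathbb P\{\xi(u)>0\}$.*

*Proof.* Throughout, take $\alpha=\beta=1$ and a fixed negative binomial root distribution. In the first two parts, take $\lambda_i=\mu_i=1$ on the terminal edges, so that $f_i(z)=1/(2-z)$. Given the sizes $N_i$ at their parents, the leaf counts are then independent and negative binomial, with parameters $\theta=\kappa_i+N_i$ and $q=1/2$.

(1) We perturb a star tree, following the idea of [13]. Give all three rates on the inner edges the value $\varepsilon$, and let the terminal gain rates range over $[1,2]^n$. For $\varepsilon=0$, the profile distribution does not depend on the tree.

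In that case, for a leaf set $S$ and $k\in\{0,\dots,m-1\}^S$, the probability that $\xi(i)=k_i$ on $S$ is $2^{-\sum_{i\in S}\kappa_i}$ times a polynomial with leading monomial $\prod_{i\in S}\kappa_i^{k_i}$. These $(m+1)^n$ functions of the gain rates are linearly independent, and each is a linear function of the capped distribution. So some $(m+1)^n$ gain vectors yield capped distributions that span a simplex of full dimension. For small $\varepsilon>0$, its barycenter remains inside the perturbed simplex of either tree. It is thus a finite mixture on both.

(2) Take one model on each tree, with all gain rates equal to $1$. Let $(N_i)$ and $(N_i')$ be their vectors of parent sizes. Now give the families on $T$ the terminal gain rates $1+N_i'$, and the families on $T'$ the rates $1+N_i$, using independent copies of these vectors. In both models, the profile is a mixture of independent negative binomials with parameters $1+N_i+N_i'$ and $1/2$.

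(3) Let the two leaves be $1$ and $2$. Write $G(\theta_u,\theta_1,\theta_2)$ for the generating function (7), with all other parameters fixed. Then
$$G(\theta_u,\theta_1,\theta_2)=\bigl(1+b_u-b_uf_1f_2\bigr)\,G(\theta_u+1,\theta_1,\theta_2),$$
where
$$f_i=1-\frac{a_i}{b_i}+\frac{a_i}{b_i}\bigl(1-b_i(e^{h_i}-1)\bigr)^{-1}.$$
Expanding the product gives real numbers $w_{jk}$, with sum $1$, such that
$$G(\theta_u,\theta_1,\theta_2)=\sum_{j,k\in\{0,1\}}w_{jk}\,G(\theta_u+1,\theta_1+j,\theta_2+k).$$
Move the negative terms to the left, and divide by the sum of the positive coefficients. This equates two finite mixtures. On the right, every family has parameter $\theta_u+1$ on edge $u$. On the left, a positive fraction has $\theta_u$ and the rest have $\theta_u+1$. Both $\mathbb E\,\xi(u)$ and $\mathbb P\{\xi(u)>0\}$ increase strictly with this parameter. ∎

Estimates of ancestral gene content, such as those of [5, 6], therefore need some restriction on how gain rates vary between families and lineages. Under the hypotheses of Theorem 8, the unrooted tree and the relative duplication and loss rates need only a bound on the gain rates. We have not determined whether Theorem 8 holds for all $n\ge4$, or whether it extends to unbounded factors $\alpha$ and $\beta$.
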